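# Are the worst functions for shallow nets typical?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For classes of Sobolev type, a random function is as hard to approximate by $n$ ridge functions as the worst function. We ask whether this persists in smoother reproducing kernel Hilbert spaces on the ball of $\mathbf R^d$, with eigenvalues $e^{-\gamma k^a}$. For $a\le 1/2$ it does, up to polynomial factors. For $a>1/2$ the answer depends on the dimension. In the plane, a random function is easier than the worst one by a factor $\exp(\Theta(n^{a-1/2}))$. For $d\ge4$, the logarithms of the two errors share their first two asymptotic terms, which we compute. The latter result rests on a two-term asymptotic formula for the number of real ridge functions needed to represent every polynomial of a given degree. We prove this formula for all $d\ge3$, with an exceptional constant for $d=3$.

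*Keywords:* Shallow nets, ridge functions, reproducing kernel Hilbert space, typical approximation error, maximal rank

## 1. Introduction

A minimax lower bound for shallow nets exhibits one function that is hard to approximate. It does not say whether such functions are common. Maiorov, Meir and Ratsaby [14] showed that they are common in classes of finite smoothness. Lin [11] carried their argument to reproducing kernel Hilbert spaces (RKHSs) with general eigenvalues, and used the abundance of hard functions to explain the limitations of shallow nets.

In both papers, $n$ ridge functions behave like the polynomials of some degree of order $n^{1/(d-1)}$. For polynomially decaying eigenvalues, the order of this degree is all that matters. For analytic kernels, each additional degree changes the error by a constant factor, and the worst function and a random function need not have the same effective degree. This suggests a question that seems not to have been raised:

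*For which kernels, and in which dimensions, is the minimax error of shallow nets also the typical error?*

We find a threshold at eigenvalue decay $e^{-\gamma\sqrt k}$. Beyond it, the worst functions in the plane are rare under every measure that respects the symmetries of the norms. In dimension at least four the corresponding gap closes. The reason is that suitable real directions reproduce about $\sqrt{2s}$ further degrees of *every* function, where $s$ is the degree reached by fixed directions.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 constructs the directions. Section 5 contains the remaining proofs.

## 2. Main results

Let $d\ge2$ and $m:=d-1$. On the unit ball $\mathbf B^d$, consider

$$N_n:=\Big\{\sum_{i=1}^n\phi_i(\xi_i\cdot x):\ \xi_i\in\mathbf S^{d-1},\ \phi_i\in L^2([-1,1])\Big\}.$$

All function spaces are real. We write

$$s_n:=(m!\,n)^{1/m}.$$

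### 2.1. Reproducing kernel Hilbert spaces

Let $\mathcal P_s^d$ be the polynomials of degree at most $s$. Let $V_k$ be the orthogonal complement of $\mathcal P_{k-1}^d$ in $\mathcal P_k^d\subset L^2(\mathbf B^d)$, so that $h_k:=\dim V_k=\binom{k+m}{m}$. Denote by $f_k$ the component of $f$ in $V_k$. The spaces of [11] are given by the norms

$$\|f\|_K^2=\sum_{k\ge0}\beta_k^{-1}\|f_k\|_2^2,\qquad \|f\|_{\mathcal H^*}^2=\sum_{k\ge0}\alpha_k^{-1}\|f_k\|_2^2 .$$

Here $0<\beta_k\le\alpha_k$, and the sequences $\alpha_k$, $\beta_k$ and $\lambda_k:=\beta_k/\alpha_k$ are nonincreasing. The choice $\alpha_k=1$ gives $\mathcal H^*=L^2(\mathbf B^d)$. Put $\lambda(x):=\lambda_{\lceil x\rceil}$, let $\mathcal H_K^1$ be the unit ball of $\|\cdot\|_K$, and define

$$e_n(f):=\inf_{g\in N_n}\|f-g\|_{\mathcal H^*},\qquad E_n:=\sup_{f\in\mathcal H_K^1}e_n(f).$$

A probability measure on $\mathcal H_K^1$ is *isotropic* if it is invariant under orthogonal transformations of each $V_k$ separately. Our reference isotropic measure $\rho$ is the law of

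$$f=\sum_{k\ge0}\Big(\frac{\beta_k}{(k+1)(k+2)}\Big)^{1/2}\frac{g_k}{\|g_k\|_2},\tag{2.1}$$

where the $g_k$ are independent standard Gaussian vectors in $V_k$. Then $\|f\|_K=1$.

### 2.2. Results and remarks

**Theorem 2.1.** *Let $\lambda_k=e^{-\gamma k^a}$ with $\gamma,a>0$. Define $G_n\le G_n(f)$ by*

$$E_n^2=\exp(-\gamma s_n^a-G_n),\qquad e_n(f)^2=\exp(-\gamma s_n^a-G_n(f)).$$

*For $\rho$-almost every $f$ and all sufficiently large $n$, the following hold, with positive constants depending only on $d,\gamma,a$.*

*(i) If $a\le1/2$, then $0\le G_n\le G_n(f)\le C\log n$.*

*(ii) If $a>1/2$ and $d=2$, then*

$$0\le G_n\le C\big(n^{(2a-1)/3}+n^{a-1}\big),\qquad cn^{a-1/2}\le G_n(f)\le Cn^{a-1/2}.$$

*(iii) If $a>1/2$ and $d\ge4$, then both $G_n$ and $G_n(f)$ equal*

$$\sqrt2\,\gamma a\,s_n^{a-1/2}+O\big((s_n^{(2a-1)/4}+s_n^{a-1})\log n\big).$$

*(iv) If $a>1/2$ and $d=3$, then both lie between $(\frac{2\sqrt2}{3}-o(1))\gamma a s_n^{a-1/2}$ and $(\sqrt2+o(1))\gamma a s_n^{a-1/2}$.*

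For example, take $\lambda_k=e^{-k}$. In the plane,

$$E_n^2=e^{-n-O(n^{1/3})},\qquad e_n(f)^2=e^{-n-\Theta(n^{1/2})}.$$

For $d\ge4$, both quantities are $\exp(-s_n-\sqrt{2s_n}+O(s_n^{1/4}\log n))$.

Theorem 2.1 follows from three results that need no special form of $\lambda_k$. The first concerns the plane.

**Theorem 2.2.** *Let $d=2$.*

*(i) For all integers $1\le t\le n$, we have $E_n^2\ge n^{-8}e^{-16\pi n/t^2}\lambda_{n+3t}$.*

*(ii) There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$ and every isotropic measure, $e_n(f)^2\le\lambda(n+10^{-3}\sqrt n)$ with probability at least $1-e^{-c\sqrt n}$.*

Thus the planar gap does not come from our choice of $\rho$. The second result concerns exact representation. Set

$$M_d(s):=\min\{n:\mathcal P_s^d\subset N_n\}.$$

**Theorem 2.3.** *As $s\to\infty$,*

$$M_3(s)=\frac{s^2}{2}-\frac{2\sqrt2}{3}s^{3/2}+O(s),$$

*and, for fixed $d\ge4$,*

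$$M_d(s)=\frac{s^{d-1}}{(d-1)!}-\frac{\sqrt2}{(d-2)!}s^{d-3/2}+O(s^{d-2}\log s).$$

*The logarithm can be omitted when $d\ge5$.*

For $d\ge4$ the second term is the one predicted by counting parameters. For $d=3$ it is two thirds of that prediction, and for $d=2$ it is absent.

**Theorem 2.4.** *Let $d\ge2$ and $n\ge n_0(d)$. Let $t$ be an integer with $\sqrt{2s_n}<t\le2\sqrt{s_n}$, and put $\epsilon:=t^2/(2s_n)-1$. With $\rho$-probability at least $1-e^{-n}$,*

$$e_n(f)^2\ge n^{-7-24/\epsilon}\lambda(s_n+t).$$

We do not determine whether $G_n\sim G_n(f)$ in case (iv). In case (ii), the leading constant of $G_n(f)$ and the exact order of $G_n$ remain open.

## 3. Comparisons and related work

Maiorov [13] found the minimax order $n^{-r/(d-1)}$ for Sobolev classes; see [9] for extensions to multivariate ridge functions. The probabilistic versions are due to [14] and [11]. The upper bounds in these papers use fixed directions, which reproduce polynomials only up to degree $s_n+O(1)$. Their lower bounds locate the effective degree only up to a constant factor.

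In particular, [11, Theorem 2.1] states two-sided bounds of order $\lambda(c'n^{1/m})$, using a measure constructed on a set larger than the RKHS ball. Theorem 2.1 above shows that for $d\ge3$ and $a>1/2$, no value of $c'$ makes this the order of $E_n^2$.

In the disc, Oskolkov [15, 16] related ridge approximation to trigonometric quadrature and compared free and equispaced directions for radial and harmonic functions. We use his duality in Section 5.

For exact representation, Białynicki-Birula and Schinzel [2] proved $M_d(s)\le\binom{s+d-2}{d-1}$. This gains one degree over fixed directions, and it is sharp for $d=2$. To our knowledge it was the best bound for fixed $d$ and large $s$. Schinzel [18] showed that a generic complex bivariate polynomial needs $s-\sqrt{2s}+O(1)$ terms. Comon, Qi and Usevich [6] obtained generic ranks in further cases, and bounds on the maximal rank that are effective in many variables. Generic complex ranks do not give our upper bounds. Over $\mathbf R$ they describe only some open set of polynomials, and the general passage from generic to maximal rank [3] costs a factor of two.

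The closest method is that of Buczyński and Michałek [4], who found the leading term of the maximal rank of three-way tensors. We use their criterion that a decomposition of zero with surjective differential bounds every rank. Lemma 4.2 is related to their product construction. Here the leading term already follows from fixed directions, and the task is to retain the second term across many degrees at once.

Lemma 4.1 adapts to decompositions of zero a degeneration familiar from interpolation problems [7, 8]. The lower bound for $M_3$ adapts the argument of [5] for monomials. Counting sign patterns for ridge functions goes back to [13]. Theorem 2.2(ii) uses a structured analogue of Wendel's theorem [21] that a random subspace of small codimension meets an orthant.

## 4. Construction of the directions

Let $U_k$ be the Gegenbauer polynomial of degree $k$ and index $d/2$. We use the following facts from [12, 17]. The functions $U_k(\xi\cdot x)$, $\xi\in\mathbf S^{d-1}$, belong to $V_k$ and span it. The $V_k$-component of $\phi(\xi\cdot x)$ is a multiple of $U_k(\xi\cdot x)$. Finally,

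$$\int_{\mathbf B^d}U_k(\xi\cdot x)U_k(\xi'\cdot x)\,dx=c_{k,d}\,U_k(\xi\cdot\xi'),\qquad c_{k,d}>0.\tag{4.1}$$

By projecting onto $\mathcal P_s^d$, we see that a polynomial in $\mathcal P_s^d\cap N_n$ has a representation with polynomial profiles. Hence a polynomial lies in $N_n$ exactly when there are $n$ real linear forms such that, for every $k$, its homogeneous part of degree $k$ is a combination of their $k$th powers.

A *system* is a finite family $\mathcal A=(A_k)_{k\in I}$ of finite subsets of $\mathbf Z^l$. Let $\mathbf R[A]$ be the span of the Laurent monomials $z^\mu$, $\mu\in A$. A *configuration* of size $n$ consists of points $z_1,\dots,z_n\in(0,\infty)^l$ and real weights $c_{k,i}$. Define

$$\Phi_{\mathcal A}(z,c):=\Big(\sum_{i=1}^nc_{k,i}z_i^\mu\Big)_{k\in I,\ \mu\in A_k}.$$

A configuration is *regular* if the differential of $\Phi_{\mathcal A}$ is onto there. By duality, this means that the only $P_k\in\mathbf R[A_k]$ satisfying

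$$P_k(z_i)=0\ \text{ for all }k,i,\qquad \sum_kc_{k,i}\nabla P_k(z_i)=0\ \text{ for all }i\tag{4.2}$$

are $P_k=0$. Let $r_0(\mathcal A)$ be the least size of a regular configuration. Let $r(\mathcal A)$ be the least size of a regular configuration with $\Phi_{\mathcal A}=0$.

Adding points with zero weights preserves both properties. Neither number increases when sets are shrunk or removed. Both are unchanged when each $A_k$ is translated by its own vector, since the translation is absorbed in the weights. They are also unchanged when one matrix in $GL_l(\mathbf Z)$ is applied to all the sets, since this is a monomial change of variables.

A $v$-dimensional space of Laurent polynomials has no nonzero member vanishing at $v$ generic points. Taking zero weights therefore gives

$$r_0(\mathcal A)\le r(\mathcal A)\le\max_k|A_k|.\tag{4.3}$$

Put

$$\Delta^l(b):=\{\mu\in\mathbf Z^l:0\le\mu_1\le\dots\le\mu_l<b\},\qquad \nu_l(b):=|\Delta^l(b)|=\binom{b+l-1}{l}.$$

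Taking successive differences maps $\Delta^l(b)$ unimodularly onto the exponents of the monomials of degree less than $b$. We claim that

$$M_d(s)\le r\big((\Delta^m(k+1))_{0\le k\le s}\big).\tag{4.4}$$

Indeed, as in [4], if $\Phi$ has a regular zero then its image contains a neighbourhood of $0$. The image is invariant under scaling, so $\Phi$ is onto. After the above change of exponents, the coordinates of $\Phi$ are, up to multinomial factors, the coefficients of the forms $\sum_ic_{k,i}((1,z_i)\cdot x)^k$. This proves (4.4).

**Lemma 4.1.** *Let $v\in\mathbf Z^l$ and $b_k\in\mathbf Z$. Put $A_k^-:=\{\mu\in A_k:v\cdot\mu<b_k\}$ and $A_k^+:=A_k\setminus A_k^-$. Then $r(\mathcal A)\le r(\mathcal A^-)+r(\mathcal A^+)$.*

*Proof.* Let $y^\pm$ range over configurations of sizes $r(\mathcal A^\pm)$, and let $\eta>0$. In $y^+$, multiply the $j$th coordinate of every point by $\eta^{-2v_j}$, and multiply $c_{k,i}$ by $\eta^{2b_k-1}$. For the union of this configuration with $y^-$, the $(k,\mu)$-coordinate of $\Phi_{\mathcal A}$ is

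$$\Phi_{k,\mu}(y^-)+\eta^{w}\Phi_{k,\mu}(y^+),\qquad w=2b_k-1-2v\cdot\mu .$$

Here $w>0$ on $A_k^-$ and $w<0$ on $A_k^+$. Divide the coordinates with $w<0$ by $\eta^w$. The resulting map is smooth in $(y^-,y^+,\eta)$, including at $\eta=0$, where it equals $(\Phi_{\mathcal A^-}(y^-),\Phi_{\mathcal A^+}(y^+))$. This last map has a zero with surjective differential. By the implicit function theorem, such a zero persists for small $\eta>0$. ■

The next lemma combines two regular configurations, neither of which need be a zero, into a regular zero.

**Lemma 4.2.** *Let $\mathcal A'$ and $\mathcal A''$ have the same index set $I=I'\sqcup I''$. Let $n'\ge r_0(\mathcal A')$ and $n''\ge r_0(\mathcal A'')$. Suppose that $|A_k''|<n''$ for $k\in I'$, and that $|A_k'|<n'$ for $k\in I''$. Then*

$$r\big((A_k'\times A_k'')_{k\in I}\big)\le n'n''.$$

*Proof.* Regularity is an open condition, so we may take regular configurations $(z',c')$ and $(z'',c'')$ of sizes $n'$ and $n''$ with generic points.

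Let $k\in I'$. Any $|A_k''|$ of the points $z_j''$ form a uniqueness set for $\mathbf R[A_k'']$. Since $n''>|A_k''|$, each point occurs in a linear relation among the evaluations. A generic combination of these relations gives numbers $\tau_{k,j}$, all nonzero, with $\sum_j\tau_{k,j}P(z_j'')=0$ on $\mathbf R[A_k'']$. Give the grid point $(z_i',z_j'')$ the $k$th weight $c_{k,i}'\tau_{k,j}$. For $k\in I''$, exchange the roles of the factors. Then $\Phi=0$.

Suppose that $(P_k)$ satisfies (4.2) on the grid. For $k\in I'$, the uniqueness property gives $P_k(z_i',\cdot)\equiv0$, so $\nabla''P_k=0$ on the grid. Likewise, $\nabla'P_k=0$ on the grid for $k\in I''$. Therefore

$$\sum_{k\in I'}c_{k,i}'\tau_{k,j}\nabla'P_k(z_i',z_j'')=0\quad\text{for all }i,j.$$

For fixed $j$, the family $(\tau_{k,j}P_k(\cdot,z_j''))_{k\in I'}$, extended by zero to $I''$, thus satisfies (4.2) for $(z',c')$. It must vanish. Using uniqueness again gives $P_k=0$ for $k\in I'$. The argument for $I''$ is symmetric. ■

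We need the Alexander–Hirschowitz theorem [1] in the following form. For $k\ge5$, the polynomials of degree at most $k$ in $l$ variables that vanish with their gradients at $v$ generic points form a space of dimension $\big(\binom{k+l}{l}-(l+1)v\big)_+$. This is a Zariski open condition, so it holds for generic points of $(0,\infty)^l$.

**Lemma 4.3.** *Let $b\ge5$, and let the integers $j_k$ satisfy $0\le j_k\le t$ and $\sum_kj_k\le b$. Then*

$$r_0\big((\Delta^l(b+j_k))_k\big)\le n:=\big\lceil\nu_l(b)(1+2^lt^2/b^2)\big\rceil+l.$$

*Proof.* Put $n_k:=\lfloor j_k\nu_l(b)/b\rfloor$. Then $\sum_kn_k\le n$, and

$$\nu_l(b+j_k)\le\nu_l(b)(1+j_k/b)^l\le\nu_l(b)\big(1+lj_k/b+2^lt^2/b^2\big)\le n+ln_k.$$

Work in the coordinates in which the $k$th space consists of the polynomials of degree less than $b+j_k$. Choose $n$ generic points and disjoint subsets of sizes $n_k$, and let $c_{k,\cdot}$ be the indicator of the $k$th subset.

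By (4.2), $P_k$ has $n_k$ double zeros and $n-n_k$ further zeros. If $n_k>0$, then $b+j_k-1\ge5$. In all cases, therefore, the double zeros leave a space of dimension $(\nu_l(b+j_k)-(l+1)n_k)_+\le n-n_k$. The remaining generic zeros force $P_k=0$. ■

**Lemma 4.4.** *Let $m\ge3$ and $1\le b\le t^2$. Let the integers $j_k$ satisfy $0\le j_k\le t$ and $\sum_kj_k=b$. Put $\psi(b):=b\log(2b)$ if $m=3$, and $\psi(b):=b^{m-2}$ if $m\ge4$. Then*

$$r\big((\Delta^m(b+j_k))_k\big)\le\nu_m(b)+C_m\,t^2\psi(b).$$

*Proof.* We use induction on $b$. If $b<15t$, then (4.3) gives the bound $(2b)^m\le225\cdot2^mt^2b^{m-2}$, which suffices.

Let $b\ge15t$. Since $j_k\le t$, the indices can be split as $I'\sqcup I''$ so that $b':=\sum_{I'}j_k$ and $b'':=\sum_{I''}j_k$ both lie in $[b/3,2b/3]$. Put $j_k':=j_k\mathbf 1_{I'}(k)$ and $j_k'':=j_k\mathbf 1_{I''}(k)$.

Apply Lemma 4.1 successively with the inequalities $\mu_1<b'+j_k',\ \dots,\ \mu_m<b'+j_k'$. This gives $m+1$ pieces, indexed by the number $l$ of inequalities that hold. Up to translations, the $l$th piece is

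$$\big(\Delta^l(b'+j_k')\times\Delta^{m-l}(b''+j_k'')\big)_k.$$

For $l=0$ and $l=m$, use the induction hypothesis.

For $0<l<m$, let $n'$ and $n''$ be the bounds of Lemma 4.3 for the two factors. They exceed $\nu_l(b')$ and $\nu_{m-l}(b'')$ respectively, so Lemma 4.2 applies. Since $\nu_l(b')\ge b/3$ and $1/b\le t^2/b^2\le1$, we have $n'=\nu_l(b')(1+O(t^2/b^2))$, and similarly for $n''$. Hence

$$n'n''\le\nu_l(b')\nu_{m-l}(b'')+O(t^2b^{m-2}).$$

The same partition with all $j_k=0$ shows that $\sum_{l=0}^m\nu_l(b')\nu_{m-l}(b'')=\nu_m(b)$. The total is therefore at most

$$\nu_m(b)+C_mt^2\big(\psi(b')+\psi(b'')\big)+C't^2b^{m-2},$$

where $C'$ depends only on $m$ and not on $C_m$. Since $\psi(b)-\psi(b')-\psi(b'')\ge b^{m-2}/3$, the induction closes when $C_m\ge3C'$. ■

## 5. Proofs

For $\Xi=(\xi_1,\dots,\xi_n)$, put $V_k(\Xi):=\operatorname{span}\{U_k(\xi_i\cdot x):i\le n\}$. The facts at the start of Section 4 give

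$$e_n(f)^2\ge\inf_\Xi\sum_k\alpha_k^{-1}\operatorname{dist}(f_k,V_k(\Xi))^2,\tag{5.1}$$

with distances in $L^2$. For $f\in\mathcal H_K^1$, the monotonicity of $\lambda_k$ gives

$$f_0+\dots+f_s\in N_n\quad\Longrightarrow\quad e_n(f)^2\le\lambda_{s+1}.\tag{5.2}$$

**Proof of Theorem 2.3.** Let $t$ be the largest integer with $t(t+1)/2\le s+1-t$. Put $b:=s+1-t$ and $T:=t(t+1)/2$. Then $t=\sqrt{2s}+O(1)$ and $b-t-1\le T\le b$. For large $s$ we also have $b\le t^2$.

*Upper bound for $d\ge4$.* Put $j_k:=(k+1-b)_+$ for $0\le k\le s$. Then $j_k\le t$, $\sum_kj_k=T$ and $\Delta^m(k+1)\subset\Delta^m(b+j_k)$. Add $b-T$ indices with $j_k=1$. By (4.4) and Lemma 4.4,

$$M_d(s)\le\nu_m(b)+O(s\psi(s))=\frac{s^m}{m!}-\frac{\sqrt2\,s^{m-1/2}}{(m-1)!}+O(s\psi(s)).$$

*Lower bound for $d\ge4$.* If $\mathcal P_s^d\subset N_n$, the map from directions and coefficients to the top $t$ homogeneous parts is smooth and onto. By Sard's theorem,

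$$n(m+t)\ge\sum_{i=0}^{t-1}h_{s-i}\ge\frac{s^m}{m!}\sum_{i=0}^{t-1}\Big(1-\frac{mi}{s}\Big)\ge\frac{ts^m}{m!}\Big(1-\frac{mt}{2s}\Big).$$

Hence

$$n\ge\frac{s^m}{m!}\Big(1-\frac mt-\frac{mt}{2s}\Big)=\frac{s^m}{m!}\Big(1-m\sqrt{2/s}+O(1/s)\Big).$$

*Upper bound for $d=3$.* Consider a system of triangles $\Delta^2(b_k)$ with all $b_k\le B$. Use Lemma 4.1 to cut off the rows $\mu_1=0,1$ from one chosen triangle, and the row $\mu_1=0$ from every other triangle.

The removed sets lie in $A_k'\times\{0,\dots,B-1\}$, where one $A_k'$ is $\{0,1\}$ and the others are $\{0\}$. One point with nonzero weights is regular for $(A_k')$. Lemma 4.2, with $I''=\emptyset$, $n'=1$ and $n''=B+1$, shows that the removed system has $r\le B+1$. What remains is, up to translations, a system of triangles. The chosen size has dropped by two and the others by one, where a nonpositive size means the empty set.

Start with $b_k=k+1$ for $0\le k\le s$, and repeat this step, choosing the indices in the order

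$$s;\quad s,s-1;\quad s,s-1,s-2;\quad\dots$$

After $l\ge j(j+1)/2$ steps, the index $s-i$ has been chosen at least $j-i$ times. All sizes are then at most $s+1-l-j$, and we may take $j\ge\sqrt{2l}-2$. After $s+1$ steps nothing remains. Therefore

$$M_3(s)\le\sum_{l=0}^s\Big((s+3-l-\sqrt{2l})_++1\Big)=\frac{s^2}{2}-\frac{2\sqrt2}{3}s^{3/2}+O(s).$$

*Lower bound for $d=3$.* Use variables $x,y,z$. For $0\le j<t$, put

$$a_j:=j(j+3)/2,\qquad w_j:=y^{a_j}z^{\,b-1+j-a_j}.$$

Both exponents are at least $j$, because $j\le a_j\le T-1\le b-1$. The polynomial $x\sum_jw_j$ has degree $s$. Suppose that it is represented using linear forms $\ell_1,\dots,\ell_n$, and set

$$W_k:=\operatorname{span}\{\ell_i^k:\partial_x\ell_i\ne0\},\qquad W_{-1}:=0.$$

Differentiating in $x$ shows that $w_j\in W_{b-1+j}$. Every first derivative maps $W_k$ into $W_{k-1}$, and $\partial_x$ maps it onto $W_{k-1}$. Thus each monomial of degree $k$ that divides some $w_j$ lies in $W_k\cap\ker\partial_x$, a space of dimension $\dim W_k-\dim W_{k-1}$. Summing over $k$, the total number of these monomials is at most $\dim W_{s-1}\le n$.

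We count them. The divisors of $w_j$ of degree $b-1$ have the $y$-exponents $a_j-j,\dots,a_j$, and these intervals partition $\{0,\dots,T-1\}$. So all but $O(t^2)$ of the $\binom{b+1}{2}$ monomials in $y,z$ of degree at most $b-1$ occur. Moreover, $w_j$ has $j(j+1)/2$ divisors of degree at least $b$. No two $w_j$ share such a divisor, since they would then share one of degree $b-1$. Consequently

$$n\ge\frac{b^2}{2}+\frac{t^3}{6}-O(s)=\frac{s^2}{2}-\sqrt2\,s^{3/2}+\frac{\sqrt2}{3}s^{3/2}-O(s).\qquad■$$

**Proof of Theorem 2.4.** Put $k_0:=\lceil s_n\rceil$, and let

$$W:=\bigoplus_{j=0}^tV_{k_0+j},\qquad W(\Xi):=\bigoplus_{j=0}^tV_{k_0+j}(\Xi).$$

For large $n$ we have $\dim W\le n^2$. Since $h_{k_0+j}\ge n(1+j/s_n)^m$,

$$D:=\sum_{j=0}^t(h_{k_0+j}-n)\ge\frac{mnt^2}{2s_n}=(1+\epsilon)mn.$$

For $z\in(\mathbf R^m)^n$, take the directions of the vectors $(1,z_i)$. Then $W(\Xi)$ is spanned by the $V_k$-components of $((1,z_i)\cdot x)^k$ for $k_0\le k\le k_0+t$. These $n(t+1)$ vectors depend polynomially on $z$. Their Gram determinant $B(z)$ is not identically zero, because $n\le h_k$ and the $k$th powers of linear forms span all forms of degree $k$.

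On $\Omega:=\{B\ne0\}$, the orthogonal projection $\Pi(z)$ onto $W(\Xi)$ has corank $D$. In an orthonormal basis its entries are $A_{uv}(z)/B(z)$, where all degrees are at most $2n(t+1)(k_0+t)\le n^3$. By density, every vector in every $W(\Xi)$ is a limit of vectors in the ranges of the $\Pi(z)$. Hence, for $g\in W$,

$$\inf_\Xi\operatorname{dist}(g,W(\Xi))=\inf_{z\in\Omega}\|g-\Pi(z)g\|_2.\tag{5.3}$$

We use Warren's bound [20] in the form given in [10]: $q\ge v$ real polynomials of degree at most $p$ in $v$ variables have at most $(8epq/v)^v$ sign patterns in $\{-1,0,1\}^q$.

Put $\eta:=n^{-12/\epsilon}$ and $Q:=\lceil n^4/\eta\rceil$. Apply the bound to the polynomials $QA_{uv}-lB$ with integers $|l|\le Q$. There are at most $5n^8/\eta$ of them, so they divide $\Omega$ into at most $(n^{11}/\eta)^{mn}$ classes. Within a class, each entry of $\Pi$ varies by at most $1/Q$. Thus $\Pi$ varies by at most $\eta/n^2$ in operator norm. Choose one representative from each class.

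Let $g=(g_k)\in W$ be the Gaussian vector from (2.1). If $\|g\|_2\le n^2$ and (5.3) is less than $\eta$, then $\|g-\Pi g\|_2\le2\eta$ for some representative. For a fixed representative this has probability at most $(2\eta)^D$. As $0<\epsilon\le1$, the union has probability at most

$$\big(n^{11}\eta^{-1}(2\eta)^{1+\epsilon}\big)^{mn}\le(4/n)^{mn}.$$

Also, $\mathbf P(\|g\|_2>n^2)\le2^{n^2/2}e^{-n^4/4}$, since $\mathbf E\,e^{\|g\|_2^2/4}=2^{\dim W/2}$. For large $n$ these two probabilities sum to at most $e^{-n}$.

Outside these events, (2.1), (5.1) and the bound $(k+1)(k+2)\le n^3$ for $k\le k_0+t$ give $e_n(f)^2\ge\lambda_{k_0+t}\,n^{-7}\eta^2$. ■

For the planar results we use the trigonometric description of [12, 15]. Let $T_k$ be the space of binary forms of degree $k$ evaluated at $(\cos\theta,\sin\theta)$. Its frequencies are $-k,-k+2,\dots,k$. Give it the inner product $\langle P,Q\rangle=\frac1{2\pi}\int_0^{2\pi}PQ$. Its reproducing kernel is $\sin((k+1)(\theta-\varphi))/\sin(\theta-\varphi)$.

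By (4.1), we can identify $V_k$ isometrically with $T_k$ so that the ridge polynomial $U_k$ with direction angle $\varphi$ becomes a multiple of the kernel at $\varphi$. Adding directions if necessary, we may assume that the $n$ angles $\varphi_i$ are distinct modulo $\pi$. Then

$$V_k(\Xi)=T_k\quad(k<n),\qquad V_k(\Xi)^\perp=q\,T_{k-n}\quad(k\ge n),\tag{5.4}$$

where $q$ is any nonzero multiple of $\prod_{i=1}^n\sin(\theta-\varphi_i)$.

**Proof of Theorem 2.2(i).** The hard function is built from evaluations at nonreal angles. Put $\delta:=\pi/t^2$. For $0\le j,l<t$, let

$$\zeta_{j,l}:=(j+lt)\delta+\mathrm i\delta,\qquad k_j:=n+2t+j<4n.$$

Let $F_j\in T_{k_j}$ represent the functional $P\mapsto\sum_l\operatorname{Re}P(\zeta_{j,l})$. The Cauchy–Schwarz inequality for Fourier coefficients gives $\|F_j\|\le A:=2t\sqrt n\,e^{4n\delta}$. Hence

$$f:=\frac1{A\sqrt t}\sum_{j=0}^{t-1}\beta_{k_j}^{1/2}F_j\in\mathcal H_K^1.$$

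Fix $\Xi$ and normalize $q$ so that $\max_{\mathbf R}|q|=|q(x^*)|=1$. The function $H(\zeta):=n\operatorname{Im}\zeta-\log|q(\zeta)|$ is harmonic in the upper half-plane, since $q$ has only real zeros. It is nonnegative by the maximum principle, since $e^{\mathrm in\zeta}q(\zeta)$ is a polynomial in $e^{2\mathrm i\zeta}$. The inequality $|\sin(x+\mathrm i\delta)|\ge|\sin x|$ gives $H(x^*+\mathrm i\delta)\le n\delta$.

Some $\zeta=\zeta_{j,l}$ lies within $\delta/2$ of $x^*+\mathrm i\delta$ modulo $\pi$. Harnack's inequality in the disc of radius $\delta$ gives $H(\zeta)\le3n\delta$, that is,

$$|q(\zeta)|\ge e^{-2n\delta}.$$

Define

$$\omega(\theta):=\frac{\sin t(\theta-\zeta)}{\sin(\theta-\zeta)}\cdot\frac{\sin t(\theta-\bar\zeta)}{\sin(\theta-\bar\zeta)}\in T_{2t-2}.$$

It vanishes at $\zeta_{j,l'}$ for $l'\ne l$. Moreover $\omega(\zeta)\ge t^2$, and $|\omega|\le t^2e^{2n\delta}$ on $\mathbf R$.

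Multiply $\omega$ by the cosine or by the sine of $(j+2)(\theta-\operatorname{Re}\zeta)$. Both products lie in $T_{k_j-n}$. At $\zeta$, one is real and the other is purely imaginary, and both have modulus at least $2\delta t^2$. So one of them, say $p$, satisfies

$$|\langle F_j,qp\rangle|=|\operatorname{Re}(qp)(\zeta)|\ge\delta t^2e^{-2n\delta},\qquad\|qp\|\le t^2e^{2n\delta}.$$

By (5.4), $\operatorname{dist}(F_j,V_{k_j}(\Xi))\ge\delta e^{-4n\delta}$. Since $\Xi$ was arbitrary, (5.1) yields

$$e_n(f)^2\ge\lambda_{n+3t}\frac{\delta^2e^{-8n\delta}}{A^2t}=\lambda_{n+3t}\frac{\pi^2}{4nt^7}e^{-16n\delta}\ge n^{-8}e^{-16\pi n/t^2}\lambda_{n+3t}.\qquad■$$

**Proof of Theorem 2.2(ii).** Put $t:=\lfloor10^{-3}\sqrt n\rfloor$. By (5.2) and (5.4), it suffices to find a nonzero $q\in T_n$ with $n$ distinct real zeros modulo $\pi$ such that

$$\langle f_{n+j},qp_j\rangle=0\qquad(p_j\in T_j,\ 0\le j\le t).\tag{5.5}$$

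This condition survives multiplication of each component by a scalar. By isotropy, we may therefore take the $f_{n+j}$ to be independent standard Gaussian vectors. We will use Gaussian concentration: a $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2\Lambda^2)}$.

*Step 1: reduction to a sign condition.* Put $N:=n+1$ and $\theta_i:=\pi i/N$. For $k\le n$, $P,Q\in T_k$ and $y\in\mathbf R$,

$$\langle P,Q\rangle=\frac1N\sum_{i=0}^nP(\theta_i+y)Q(\theta_i+y).\tag{5.6}$$

In particular, sampling identifies $T_n$ with $\mathbf R^N$. Set $\varepsilon_i:=(-1)^i$ for $0\le i\le n$, and extend by $\varepsilon_{i+N}:=(-1)^n\varepsilon_i$. For $P\in T_n$, the sequence $\varepsilon_iP(\theta_i)$ is then $N$-periodic. Writing $x_-:=\max(-x,0)$, define

$$\|P\|_-^2:=\frac1N\sum_{i=0}^n\big(\varepsilon_iP(\theta_i)\big)_-^2 .$$

The functional $\|\cdot\|_-$ is 1-Lipschitz on $T_n$.

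For $p=(p_0,\dots,p_t)\in\prod_jT_j$, put $\|p\|^2:=\sum_j\|p_j\|^2$, and let $S_p$ be the orthogonal projection of $\sum_jf_{n+j}p_j$ onto $T_n$. We will show that, with the required probability,

$$\|S_p\|_->0\quad\text{for all }p\ne0.\tag{5.7}$$

Stiemke's theorem [19] says that a subspace of $\mathbf R^N$ containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Under (5.7), it gives $q\in T_n$ orthogonal to every $S_p$, with $(-1)^iq(\theta_i)>0$ for $0\le i\le n$. This $q$ has $n$ zeros in $(0,\pi)$ and satisfies (5.5).

*Step 2: the highest frequencies.* Write $f_{n+j}=u_j+v_j$, where $u_j$ is the projection onto $T_{n-j}$. Put $u=(u_j)_j$ and $v=(v_j)_j$. Since $u\cdot p\in T_n$,

$$\|S_p-u\cdot p\|\le\|v\cdot p\|\le\|p\|\max_\theta|v(\theta)|.$$

For fixed $\theta$, the coordinates $v_j(\theta)$ are independent centred Gaussians of variances $2j$. Thus $\mathbf E|v(\theta)|\le2t$ and $\mathbf P(|v(\theta)|>3t)\le e^{-t/4}$. The degree of $v$ is at most $2n$. By Bernstein's inequality, $\max|v|$ is at most twice its maximum over $13n$ equispaced points of $[0,2\pi)$. Hence, except with probability $13ne^{-t/4}$,

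$$\|S_p-u\cdot p\|\le6t\|p\|\quad\text{for all }p.\tag{5.8}$$

*Step 3: short windows.* Put $L:=\lfloor N/(256t)\rfloor$. For $0\le i\le n$, let $Y_i$ be the $L\times(t+1)$ matrix with rows $N^{-1/2}\varepsilon_{i+l}\,u(\theta_{i+l})$, $0\le l<L$.

For a unit vector $w$, the vector $Y_iw$ is a centred Gaussian. Its covariance is at most the identity, by (5.6) and the independence of the $u_j$. Each coordinate has variance $\sum_jw_j^2(n-j+1)/N\ge1/2$. Taking negative parts coordinatewise, we obtain

$$\mathbf E|Y_iw|\le\sqrt L,\qquad\mathbf E|(Y_iw)_-|\ge L^{-1/2}\sum_l\mathbf E\big((Y_iw)_l\big)_-\ge\sqrt L/4.$$

So, except with probability $2e^{-L/128}$, we have $|Y_iw|\le\frac98\sqrt L$ and $|(Y_iw)_-|\ge\frac18\sqrt L$. Apply this on a $1/32$-net of the unit sphere with at most $65^{t+1}$ points. Except with probability $2N\cdot65^{t+1}e^{-L/128}$, it follows that

$$|Y_iw|\le2\sqrt L\,|w|,\qquad|(Y_iw)_-|\ge\frac{\sqrt L}{16}|w|\qquad\text{for all }i\text{ and }w\in\mathbf R^{t+1}.\tag{5.9}$$

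For large $n$ we have $L/128\ge0.03\sqrt n$ and $(t+1)\log65\le0.005\sqrt n$. Thus (5.8) and (5.9) both hold with probability at least $1-e^{-c\sqrt n}$.

*Step 4: summing over the windows.* Assume (5.8) and (5.9). Let

$$X_i:=\big(N^{-1/2}\varepsilon_{i+l}(u\cdot p)(\theta_{i+l})\big)_{0\le l<L},\qquad\ell:=\pi L/N.$$

Then

$$X_i-Y_ip(\theta_i)=\int_0^\ell J(y)\,Y_ip'(\theta_i+y)\,dy,$$

where $J(y)$ is the diagonal matrix with entries $\mathbf 1_{\{y<\pi l/N\}}$. By (5.9),

$$\frac{\sqrt L}{16}|p(\theta_i)|\le|(X_i)_-|+2\sqrt L\int_0^\ell|p'(\theta_i+y)|\,dy.$$

Take Euclidean norms over $0\le i\le n$. Periodicity gives $\sum_i|(X_i)_-|^2=L\|u\cdot p\|_-^2$. Minkowski's inequality, (5.6) and $\|p'\|\le t\|p\|$ then give

$$\|u\cdot p\|_-\ge\sqrt N\Big(\frac1{16}-2\ell t\Big)\|p\|\ge\frac{\sqrt N}{32}\|p\|.$$

Together with (5.8), this yields $\|S_p\|_-\ge(\sqrt N/32-6t)\|p\|$, which proves (5.7). ■

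**Proof of Theorem 2.1.** For $d=2$, (5.2) and (5.4) give $E_n^2\le\lambda_n$.

For $d\ge3$, put $\kappa_3:=2\sqrt2/3$, and $\kappa_d:=\sqrt2$ for $d\ge4$. Theorem 2.3 implies $(m!M_d(s))^{1/m}=s-\kappa_d\sqrt s+O(\log s)$. By (5.2), for a suitable $C$ and large $n$,

$$E_n^2\le\lambda\big(s_n+\kappa_d\sqrt{s_n}-C\log n\big).\tag{5.10}$$

In particular, $G_n\ge0$ for large $n$ in every dimension. The failure probabilities in Theorems 2.2(ii) and 2.4 are summable. By the Borel–Cantelli lemma, their conclusions hold almost surely for all large $n$, for each choice of $t$ below.

Theorem 2.4 with $t=\lfloor2\sqrt{s_n}\rfloor$ gives $G_n(f)\le C(s_n^{a-1/2}+\log n)$. This proves (i) and the upper bound on $G_n(f)$ in (ii). The lower bound on $G_n(f)$ in (ii) follows from Theorem 2.2(ii). Theorem 2.2(i) with $t=\lceil n^{(2-a)/3}\rceil$ gives

$$G_n\le C\big(tn^{a-1}+n/t^2+\log n\big)=O\big(n^{(2a-1)/3}+n^{a-1}\big),$$

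which completes (ii).

Finally, let $a>1/2$ and $d\ge3$. Apply Theorem 2.4 with $t=\lceil\sqrt{2s_n}+s_n^{(3-2a)/4}\rceil$. This is admissible for large $n$, and $1/\epsilon\le s_n^{(2a-1)/4}$. Hence

$$G_n(f)\le\sqrt2\,\gamma a\,s_n^{a-1/2}+O\big((s_n^{(2a-1)/4}+s_n^{a-1})\log n\big).$$

On the other hand, (5.10) gives $G_n\ge\kappa_d\gamma a\,s_n^{a-1/2}-O(s_n^{a-1}\log n)$. Since $G_n\le G_n(f)$, statements (iii) and (iv) follow. ■
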